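# Adversarial Sequential Multi-armed Bandits with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *sequential multi-armed bandit* (S-MAB), a round consists of up to $L$ actions, each followed by a feedback signal, and a *stop* action that reveals one reward. The original regret bounds for this model assume a fixed reward distribution and are stated against a myopic benchmark. In this paper we compete with every history-dependent policy, and an adversary chooses a new reward function in every round. The reward may depend on the whole sequence of actions and feedbacks, including its order. We assume that it is monotone with diminishing returns, which is weaker than monotone submodularity, and that the feedback is Markov with an unknown law.

With $A$ actions and $F$ feedback values, our algorithm runs in polynomial time. On every window of rounds, its net reward is at least a $1/\alpha$ fraction of any policy's reward minus that policy's cost, where $\alpha=O(\log^5(LAF/\epsilon))$. This holds up to $O(\epsilon)$ per round and a polynomial term independent of the length of the window. We also prove that a factor $\Omega(\log L/\log\log L)$ is unavoidable in polynomially many rounds, and that a learner who cannot stop early loses a factor $\Omega(L/\log L)$.

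## 1 Introduction

Tutoring systems and treatment plans take many actions before their outcome is measured. A tutor shows a material, observes a quiz result, selects the next material, and at some point sends the student to the exam. Tekin and van der Schaar [20, 21] formalized such problems as S-MABs. Since there are exponentially many sequences of actions and feedbacks, they compete with the *best first* (BF) benchmark, which maximizes the immediate gain, and they keep statistics indexed by the latest feedback or state.

Two difficulties remain. First, the exam score depends on everything the student has seen. A material adds little if its content was already covered, and a material with no immediate benefit may prepare the student for valuable ones. The BF benchmark can then be arbitrarily far from optimal. Second, students and exams change, so the rewards of different rounds need not come from one distribution.

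We show that both difficulties can be handled at a polylogarithmic loss when the rewards have diminishing returns. The reward functions have no parametric form, an adaptive adversary chooses them, and the learner sees only one noisy value of each. Even so, the number of rounds needed and the computation per round are polynomial in $L$, $A$ and $F$.

The algorithm works with a random history that carries a few *checkpoints*. It extends histories until those ending at different points of a trajectory can be coupled to share long initial parts. The trajectory of any competing policy is then largely covered by a tree of the learner's own histories, and diminishing returns bound its reward by the gains along the branches. These gains are differences between rewards of prefixes, which the stop action allows the learner to estimate. The rewards affect only where checkpoints are placed and how often histories are restarted. Both are learned by exponential weights over polynomially many moves.

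Section 2 reviews earlier work, and Section 3 defines the model and the regret. Section 4 presents the algorithm and proves the main theorem. Section 5 gives two families of instances that establish the lower bounds, and Section 6 concludes.

## 2 Related Work

For adversarial rewards that add up along the trajectory, efficient bandit algorithms are known for paths [2] and for Markov decision processes (MDPs), even if only the total is observed [7]. In contrast, our rewards are not linear in any known vector of polynomial dimension. Adversarial submodular rewards have been studied under budget and assignment constraints [18, 19], where greedy selection works. In an S-MAB the actions also determine what can be reached later, and greedy selection fails. Adaptive submodular bandits [8] assume a known utility and independent feedback. Our reward condition is the *submodular order* of Udwani [22], with time as the order. It is closely related to sequence submodularity [1].

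The closest work concerns the optimization of one fixed submodular function, given by an oracle, over trajectories. For deterministic transitions, Chekuri and Pál [5] obtained a logarithmic factor in quasi-polynomial time. Rohwedder [16] obtained a subpolynomial factor in polynomial time, and the preprint [10] reports a polylogarithmic one. For MDPs, Prajapat et al. [15] gave curvature-dependent guarantees and a conditional hardness result. Rohwedder and Zenklusen [17] obtained a factor $O(L^\delta)$ in polynomial time for each fixed $\delta>0$.

These results do not provide regret bounds against an adversary. In general, even an exact offline optimizer does not yield an efficient online algorithm [12]. We know of no earlier polynomial-time algorithm with a polylogarithmic factor for adversarial submodular trajectory rewards, even with deterministic transitions and full information.

Our proof uses several known ideas. Multiscale entropy potentials come from metrical task systems [4, 6], and the dyadic chaining follows the Rademacher–Menshov argument. Learning a distribution over modifications of one's strategy is the approach of [9]. Replacing its fixed point by a random element of an orbit is due to Zhang et al. [23]. We estimate the feedback law as in R-max [3] and update weights by fixed share [13].

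## 3 Problem Formulation

Rounds are indexed by $\rho=1,2,\ldots$. In each round the learner selects at most $L$ actions from a set $\mathcal A$ of size $A$ and then selects *stop*. Action $a$ has a known cost $c_a\in[0,1]$ and produces a feedback in a set $\mathcal F$ of size $F$.

A *node* is a triple $(t,a,f)$, which records that action $a$ in slot $t$ produced feedback $f$. We add a root $o$ in slot $0$, so there are $V=1+LAF$ nodes. A *history* $H$ is a sequence of nodes in slots $1,\ldots,T$, where $0\le T\le L$. We identify it with its set of nodes and write $c(H)$ for the total cost of its actions. The empty history ends at $o$.

**Assumption 1 (Markov feedback).** *If the history ends at $v$ and action $a$ is selected, the feedback is drawn from an unknown distribution $P(\cdot\mid v,a)$, which is the same in all rounds.*

This covers every finite-horizon MDP with $F$ states and a fixed initial state. Next, order the nodes by slot, breaking ties in a fixed way.

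**Definition 1.** *A function $r$ from sets of non-root nodes to $[0,1]$ has diminishing returns if $r(\emptyset)=0$ and, for all $S\subseteq S'$:*

*(i) $r(S)\le r(S')$;*

*(ii) $r(S\cup\{v\})-r(S)\ge r(S'\cup\{v\})-r(S')$ whenever $v$ comes after all nodes of $S'$.*

Only values on histories are ever observed. The other values merely have to exist. Truncation at $1$ preserves (i) and (ii), so the upper bound is a restriction only on histories.

**Assumption 2.** *Before round $\rho$, an adversary chooses a function $r_\rho$ with diminishing returns. The choice may depend on all earlier rounds, but not on the randomness of round $\rho$. After stopping with history $H_\rho$, the learner observes only a reward $Y(\rho)\in[0,1]$ with conditional mean $r_\rho(H_\rho)$.*

After normalization, Definition 1 includes the discounted rewards of [20] and all monotone submodular functions. It also includes rewards in which the order of the materials matters.

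**Example 1.** *A student's level starts at $0$. Node $v$ changes it from $x$ to $T_v(x)\in[0,1]$, where $T_v$ is nondecreasing and $T_v(x)-x$ is nonnegative and nonincreasing. Let $r(S)$ be the level after the nodes of $S$ are applied in order. Inserting a node cannot lower any later level, which gives (i) and then (ii). Averages of such functions over any number of concepts also qualify.*

*These functions need not be submodular. Take two nodes with $T_v(x)=(1+x)/2$, followed by one with $T_v(x)=\max\{x,1/2\}$. Given the last node, the first adds $0$. Given both other nodes, it adds $1/4$.*

### 3.1 The Benchmark

A *policy* $\pi$ chooses the next action, or stop, as an arbitrary randomized function of the history. Let $R_\rho(\pi)$ and $C(\pi)$ be the expectations of $r_\rho(H)$ and $c(H)$ when $H$ is generated by $\pi$. The BF benchmark is one such policy, and it can be a poor one.

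**Example 2.** *Let $L=2$, with zero costs and additive rewards. In the first slot, action $a$ earns a small $\delta>0$ and action $a'$ earns nothing. The second slot produces a feedback worth $1-\delta$ after $a'$, and a worthless feedback after $a$. The BF benchmark earns $\delta$, while the optimum is $1-\delta$.*

We therefore compete with all policies. Theorem 2 shows that some multiplicative loss is then necessary. For $\alpha\ge1$, our benchmark in round $\rho$ is $R_\rho(\pi)/\alpha-C(\pi)$.

### 3.2 Definition of the Regret

For a fixed interval $\mathcal J$ of rounds and a policy $\pi$, define

$$
\mathrm{Reg}_\alpha(\mathcal J,\pi):=\mathrm E\sum_{\rho\in\mathcal J}\left[\frac{R_\rho(\pi)}{\alpha}-C(\pi)-\big(Y(\rho)-c(H_\rho)\big)\right].
$$

With zero costs and $\mathcal J=\{1,\ldots,n\}$, this is the usual $\alpha$-regret against $\pi$. A bound for all intervals also allows the competing policy to change from time to time.

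## 4 A Learning Algorithm for the Adversarial S-MAB Problem

We now describe *Checkpoint Learning* (CPL), whose pseudocode is in Fig. 1. It takes $\epsilon\in(0,1/4]$ as input and sets

$$
\gamma=\frac{\epsilon}{L},\qquad \kappa=\frac{\epsilon}{V},\qquad b=\gamma\kappa,\qquad N=\left\lceil\frac1{b\gamma}\right\rceil,\qquad M=\frac{2N}{\kappa},\qquad \xi=\frac{\gamma}{M},
$$

$$
k=\lceil\log_2(1/\gamma)\rceil,\qquad \theta_j=2^{j-1}\gamma,\qquad \Lambda=\ln(N/\epsilon),\qquad \lambda=\lceil\log_2(L+1)\rceil .
$$

Note that $\theta_k<1\le\theta_{k+1}$ and $\sum_{j\le k}\theta_j<2$. We write $\mathrm{TV}$ for total variation distance.

**Estimating the feedback law.** CPL ignores the rewards in a first phase. A pair $(v,a)$ is *known* once it has been tried $m=\lceil 8L^2\xi^{-2}\ln(2^{F+1}VA/\gamma)\rceil$ times. For a known pair, $\hat P(\cdot\mid v,a)$ is the empirical distribution of its first $m$ outcomes. For other pairs it is uniform.

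Before each round of this phase, CPL uses backward induction to find a policy that maximizes the probability under $\hat P$ of trying an unknown pair. If this probability is at most $\xi/2$, the phase ends. Otherwise CPL plays the policy. The phase is cut off after $n_0=\lceil 8VAm/(\xi\gamma)\rceil$ rounds. From then on $\hat P$ is fixed, and $\hat{\mathrm E}$ denotes expectation in this model.

**Plans.** A *plan* is a joint distribution, in the model $\hat P$, of a history $H$ and labels $X_1,\ldots,X_k\in\{0,\ldots,N\}$. Label $0$ points to the root. A label $x\ge1$ is a *checkpoint* and points to a node $y_x$ on $H$. We put $X_{k+1}=0$. Let $H^{(j)}$ be the initial part of $H$ ending at the node to which $X_j$ points. In the *empty plan*, $H$ is empty and all labels are $0$.

Let $Z$ be the last node of $H$, let $d(y)=\Pr(Z=y)$, and let $\mu_j^y$ be the distribution of $X_j$ given $Z=y$. A node is *heavy* if $d(y)\ge\kappa$ and *light* otherwise. Its exploration bonus is

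$$
U(y)=u(d(y)),\qquad u(z)=\min\{1,\max\{0,2-z/\kappa\}\}.
$$

For heavy nodes $v$ and $y$, put

$$
\Delta(v,y)=\sum_{j=1}^k\theta_j\,\mathrm{TV}(\mu_j^v,\mu_j^y)^2,
$$

and let $j(v,y)$ be the smallest $j\in\{1,\ldots,k+1\}$ with $\mathrm{TV}(\mu_j^v,\mu_j^y)\le1/(2\lambda)$. If either node is light, put $\Delta(v,y)=0$. The pair $(v,y)$ is *active* if both nodes are heavy and $j(v,y)\le k$.

**Operations.** Plans are modified by three operations, each of which uses fresh randomness.

- *Extension* by a policy $\sigma$ started at a heavy node $v$. If $Z=v$, then with probability $b/d(v)$ continue $H$ according to $\sigma$ until $\sigma$ halts. The labels are unchanged. Halting does not end the round, so $H$ may be extended again later.
- *Move $(v,y)$*, performed at step $i$, where $y$ has a later slot than $v$. If the pair is inactive, do nothing. Otherwise set $y_i=y$ and, if $Z=y$, replace $X_{j(v,y)}$ by $i$ with probability $b/d(y)$.
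- *Restart move.* With probability $b$, make $H$ empty and set all labels to $0$.

Let $\mathcal E$ consist of the moves $(v,y)$ and the restart move, so $|\mathcal E|\le V^2$.

A plan is *settled* if, for every node $v$ and every policy $\sigma$ started at $v$,

$$
\hat{\mathrm E}\big[\Delta(v,Z_\sigma)+U(Z_\sigma)-c_\sigma\big]\le U(v)+\gamma. \tag{1}
$$

Here $Z_\sigma$ is the node at which $\sigma$ halts and $c_\sigma$ is the cost it incurs. For each $v$, backward induction finds a deterministic policy that maximizes the left side. To *settle* a plan, CPL repeatedly extends it by such a maximizer as long as (1) is violated at some node.

A light node cannot violate (1), because there $\Delta(v,\cdot)=0$ and $U(v)=1$. A violating policy takes at least one action, so each extension raises the expected length of $H$ by at least $b$. Settling therefore ends after at most $L/b$ extensions. It does not involve the rewards.

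CPL stores a plan as its list of operations, its expected cost and the tables $\Pr(X_j=x,Z=y)$. To *play* the plan, it first tosses the restart coins and discards all operations up to and including the last successful restart. It then carries out the remaining extensions in order, using the real feedback, and finally selects stop. This is a policy, and under $\hat P$ its history has the distribution of $H$.

**Scores.** In each round CPL builds settled plans $D_1,\ldots,D_N$. A subscript $i$ refers to $D_i$. For a reward function $r$, let

$$
\phi_i(y)=\hat{\mathrm E}_i[r(H)\,\mathrm I(Z=y)],\qquad \mathrm{net}_i=\sum_y\phi_i(y)-\hat{\mathrm E}_i[c(H)] .
$$

If $v$ and $y$ are heavy in $D_i$, define

$$
\ell_i(v,y)=\frac{\phi_i(y)}{d_i(y)}-\sum_{x\ge1}\mu_j^y(x)\,\frac{\phi_x(y_x)}{d_x(y_x)}, \tag{2}
$$

where $j=j(v,y)$ and $\mu_j^y$ are computed in $D_i$, and the sum is over existing checkpoints. Otherwise put $\ell_i(v,y)=0$. The *scores* of the moves are

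$$
G_i(v,y)=\frac{\ell_i(v,y)}{k}-(\Lambda+1)\theta_{j(v,y)}\quad\text{for active pairs},
$$

$G_i(v,y)=0$ for inactive pairs, and

$$
G_i(\text{restart})=U_i(o)-\mathrm{net}_i-4\epsilon .
$$

Let $g(e)=N^{-1}\sum_{i=1}^N G_i(e)$. Given the plans, $g$ is a known affine function of the array $\phi$.

```
Input ε. Set η = γ/M² and β = ηγ/4.
Estimate the feedback law. Let q be uniform on the set of moves E.
for each remaining round ρ do
   D_1 = Settle(empty plan)
   for i = 1,...,N do
      Draw a move e_i from q, independently.
      D_{i+1} = Settle(D_i after move e_i, performed at step i)
   end for
   Draw I uniformly from {1,...,N} and play D_I.
   Observe the last node Z and the reward Y(ρ).
   Compute ĝ as g, with φ_i(y) replaced by N·Y(ρ)·1{I = i, Z = y}.
   q(e) ← (1−β)·q(e)exp(ηĝ(e)) / Σ_e' q(e')exp(ηĝ(e')) + β/|E|
end for
```

Figure 1: Pseudocode for CPL.

### 4.1 Regret Bound For CPL

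**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*

$$
\alpha=1+16k(\Lambda+1)\lambda^3=O\!\left(\log^3(2L)\,\log\frac L\epsilon\,\log\frac{LAF}{\epsilon}\right).
$$

*For every interval $\mathcal J$ and every policy $\pi$, CPL satisfies*

$$
\mathrm{Reg}_\alpha(\mathcal J,\pi)\le24\epsilon|\mathcal J|+2L(n_0+K),\qquad K=\eta^{-1}\ln(|\mathcal E|/\beta).
$$

*The quantities $n_0$ and $K$, and the number of arithmetic operations per round, are polynomial in $L$, $A$, $F$ and $1/\epsilon$.*

The proof has two main parts. Lemma 3 shows that the moves drawn by CPL have a small expected score for every reward function. Lemma 5 shows that the regret of a settled plan against $\pi$ is bounded by a weighted sum of scores, with weights that do not depend on the round. The update of $q$ connects the two. We begin with the estimated model and the checkpoints.

**Lemma 1.** *With probability at least $1-\gamma$, the history distributions of every policy under $P$ and under $\hat P$ are within $\xi$ in total variation.*

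*Proof.* Apply Hoeffding's inequality with a union bound over pairs and subsets of $\mathcal F$. With probability at least $1-\gamma/2$, the estimate of every known pair is within $\xi/(4L)$ in total variation.

When the current estimates have this accuracy, the runs of any policy under $P$ and $\hat P$ can be coupled to agree until an unknown pair is tried, except with probability $\xi/4$. If the phase ends by its test, the total variation distance is thus at most $\xi/4+\xi/2$. If the test fails, the policy played tries an unknown pair with probability at least $\xi/4$.

At most $VAm$ rounds can try an unknown pair. Hence the expected number of rounds of the phase that begin with accurate estimates is at most $4VAm/\xi$. By Markov's inequality, this number reaches $n_0$ with probability at most $\gamma/2$. □

For a checkpoint $x$, let $\nu_x$ be the distribution of $H$ given $Z=y_x$ in $D_x$. Let $\nu_0$ be concentrated on the empty history.

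**Lemma 2.** *In every plan built during a round, the distribution of $H^{(j)}$ given $X_j=x$ and $Z=y$ is $\nu_x$. In particular, for heavy $v,y$ and $j=j(v,y)$,*

$$
\ell_i(v,y)=\hat{\mathrm E}_i\big[r(H)-r(H^{(j)})\mid Z=y\big]\in[0,1]. \tag{3}
$$

*Proof.* The claim holds for the empty plan. Given $Z$, the coin of an operation is independent of the history and the labels. By the Markov property, so is the continuation generated in an extension.

Consequently, for an existing checkpoint $x$, the new conditional distribution of $H^{(j)}$ given $(X_j,Z)=(x,y)$ is a mixture of old conditional distributions given $(X_j,Z)=(x,y')$. All of these equal $\nu_x$. For a new checkpoint the claim is the definition of $\nu_x$, and for $x=0$ it is trivial. Equation (3) follows from (2) and monotonicity. □

**Lemma 3.** *Fix a function $r$ with diminishing returns and a distribution $q$ on $\mathcal E$. In expectation over $e_1,\ldots,e_N$, we have $\mathrm E\langle q,g\rangle\le2\gamma$.*

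*Proof.* For a distribution $\mu$ on $\{0,\ldots,N\}$, let

$$
Q(\mu)=-\sum_x\mu(x)\ln\mu(x)-\Lambda\,(1-\mu(0)).
$$

This function is concave, and the Gibbs variational inequality gives $Q(\mu)\le\ln(1+Ne^{-\Lambda})\le\epsilon$. With $B(z)=\int_0^z u(s)\,ds$, define the potential $\Psi$ of a plan by

$$
\Psi_0=\frac1k\sum_{j=1}^k\hat{\mathrm E}[r(H^{(j)})]-\hat{\mathrm E}[c(H)]+\sum_{j=1}^k\theta_j\sum_y d(y)Q(\mu_j^y),
$$

$$
\Psi=\Psi_0+\sum_yB(d(y)).
$$

By monotonicity, $\Psi_0\le\mathrm{net}+2\epsilon$. Since $0\le B\le2\kappa$, we get $\Psi\le1+4\epsilon\le2$. The empty plan has $\Psi\ge0$.

The function $u$ is $(1/\kappa)$-Lipschitz. So if $d$ changes by a vector $\delta$ with $\sum_y\delta(y)^2\le2b^2$, then $\sum_yB(d(y))$ increases by at least

$$
\sum_yU(y)\delta(y)-b^2/\kappa=\sum_yU(y)\delta(y)-b\gamma. \tag{4}
$$

We examine the three operations in turn.

*Extension.* Let $p$ be the distribution of $Z_\sigma$. Mass $b$ leaves $v$, and mass $s=bp(y)$ arrives at each $y$. The parts $H^{(j)}$ do not change, nor does the label distribution of the mass remaining at $v$. The new label distribution at $y$ is $\mu'=(d(y)\mu_j^y+s\mu_j^v)/(d(y)+s)$, and

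$$
(d(y)+s)Q(\mu')-d(y)Q(\mu_j^y)-sQ(\mu_j^v)
=d(y)\,\mathrm{KL}(\mu_j^y\|\mu')+s\,\mathrm{KL}(\mu_j^v\|\mu').
$$

This is nonnegative. If $y$ is heavy, then $s\le b\le d(y)/4$, and by Pinsker's inequality it is at least

$$
2s\left(\frac{d(y)}{d(y)+s}\right)^2\mathrm{TV}(\mu_j^v,\mu_j^y)^2\ge s\,\mathrm{TV}(\mu_j^v,\mu_j^y)^2 .
$$

Multiply by $\theta_j$, sum over $j$ and $y$, and include the cost and (4). The potential increases by at least

$$
b\left(\hat{\mathrm E}[\Delta(v,Z_\sigma)+U(Z_\sigma)-c_\sigma]-U(v)-\gamma\right),
$$

which is positive when (1) is violated. Thus settling never decreases $\Psi$.

*Move $(v,y)$.* For an inactive pair, nothing changes and the score is $0$. For an active pair, let $j=j(v,y)$. By (3), the reward term of $\Psi_0$ increases by $b\ell_i(v,y)/k$. At $y$, mass $b$ with label distribution $\mu_j^y$ is replaced by a point mass whose value of $Q$ is $-\Lambda$. By concavity and $Q\le\epsilon$, the last term of $\Psi_0$ decreases by at most $b\theta_j(\Lambda+\epsilon)$. The total increase is at least $bG_i(v,y)$.

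*Restart.* The labels at the root are always $0$, so the root contributes nothing to $\Psi_0$. A restart therefore multiplies $\Psi_0$ by $1-b$. Since $zu(z)\le\kappa$, we have $\sum_yd(y)U(y)\le\epsilon$. By (4), the potential increases by at least

$$
b\big(U_i(o)-\Psi_0-\epsilon-\gamma\big)\ge b\big(U_i(o)-\mathrm{net}_i-4\epsilon\big)=bG_i(\text{restart}).
$$

We conclude that $\Psi(D_{i+1})-\Psi(D_i)\ge bG_i(e_i)$ for all $i$. Since $\Psi(D_1)\ge0$, summing gives $\sum_iG_i(e_i)\le2/b$. The move $e_i$ is independent of $D_1,\ldots,D_i$, so

$$
\mathrm E\langle q,g\rangle=\frac1N\,\mathrm E\sum_iG_i(e_i)\le\frac2{bN}\le2\gamma. \qquad □
$$

For $1\le t\le L$, let $t^-$ be obtained from $t$ by changing its lowest nonzero binary digit to $0$. Repeating this operation leads from $t$ to $0$ in at most $\lambda$ steps. The next lemma is the only place where property (ii) is used.

**Lemma 4.** *Let $(v_1,\ldots,v_T)$ be a history and let $v_0=o$. If $v_0,\ldots,v_T$ are all heavy in $D_i$, then*

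$$
r(\{v_1,\ldots,v_T\})\le2\sum_{t=1}^T\ell_i(v_{t^-},v_t).
$$

*Proof.* Put $j_t=j(v_{t^-},v_t)$. Consider the two conditional distributions of $(H,X_{j_t})$ in $D_i$, given $Z=v_{t^-}$ and given $Z=v_t$. Their labels can be coupled to agree with probability at least $1-1/(2\lambda)$. By Lemma 2, given a label $x$, the initial part has distribution $\nu_x$ on both sides. When the labels agree, we may therefore use the same initial part, and complete each history from its own conditional distribution. Call this event a *success* at $t$.

We now build histories $H_0,\ldots,H_T$ on one probability space. Let $H_0$ be empty. For $t=1,\ldots,T$, draw $H_t$, its label and the success indicator from the above coupling, conditionally on its first history being $H_{t^-}$. By induction, $H_t$ and its label have the distribution of $(H,X_{j_t})$ given $Z=v_t$. On success at $t$, we have $H_t^{(j_t)}\subseteq H_{t^-}$.

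Call $t$ *good* if success occurs at every positive index in the sequence $t,t^-,(t^-)^-,\ldots$. By a union bound, each $t$ is good with probability at least $1/2$. Let $W$ be the union of the histories $H_t$ over good $t$.

First we bound $r(W)$ from above. For $w\in W$, let $t$ be the smallest good index with $w\in H_t$. The index $t^-$ is good or zero, so $w\notin H_{t^-}$. Hence $w\in H_t\setminus H_t^{(j_t)}$. By (ii), the gain of $w$ over the earlier nodes of $W$ is at most its gain over the earlier nodes of $H_t$. All gains are nonnegative, so summing over $w$ gives

$$
r(W)\le\sum_{t=1}^T\big(r(H_t)-r(H_t^{(j_t)})\big).
$$

By (3), the right side has expectation $\sum_t\ell_i(v_{t^-},v_t)$.

Next we bound $r(W)$ from below. Since $H_t$ ends at $v_t$, properties (i) and (ii) give

$$
r(W)\ge r(\{v_t:t\text{ good}\})\ge\sum_{t\text{ good}}\big(r(\{v_1,\ldots,v_t\})-r(\{v_1,\ldots,v_{t-1}\})\big).
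$$

The right side has expectation at least $r(\{v_1,\ldots,v_T\})/2$. □

Let $\hat R(\pi)$ and $\hat C(\pi)$ be the expected reward and cost of $\pi$ under $\hat P$.

**Lemma 5.** *For each policy $\pi$ there are weights $\omega(e)\ge0$ with $\sum_{e\in\mathcal E}\omega(e)\le2L$, depending only on $\pi$, $\hat P$ and the parameters of CPL, such that for every $r$ with diminishing returns and every plan $D_i$,*

$$
\frac{\hat R(\pi)}{\alpha}-\hat C(\pi)\le\mathrm{net}_i+6\epsilon+\sum_{e\in\mathcal E}\omega(e)G_i(e).
$$

*Proof.* Let $v_0=o,v_1,\ldots,v_T$ be the random trajectory of $\pi$ under $\hat P$. All plan quantities refer to $D_i$. Put $\Gamma=U(o)+\hat C(\pi)+\epsilon$.

Apply (1) at the root to the policy that follows $\pi$ but halts at its first light node. Light nodes have $U=1$, so $\pi$ meets one with probability at most $\Gamma$. Since $r\le1$ and $\ell_i\ge0$, Lemma 4 gives

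$$
\hat R(\pi)\le\Gamma+2\,\hat{\mathrm E}\sum_{t=1}^T\ell_i(v_{t^-},v_t). \tag{5}
$$

Fix $s\in\{0,\ldots,\lambda-1\}$ and cut the trajectory at the multiples of $2^s$ and at $T$. Given the past, the behavior of $\pi$ in a block is a policy started at the first node of that block, so (1) applies to it. There are at most $L$ blocks, and the terms $U$ telescope. Hence the expected sum of $\Delta$ over the endpoint pairs of the blocks is at most $U(o)+\hat C(\pi)+L\gamma=\Gamma$. Each interval $[t^-,t]$ is a block for one of these $\lambda$ values of $s$. Therefore

$$
\hat{\mathrm E}\sum_{t=1}^T\Delta(v_{t^-},v_t)\le\lambda\Gamma. \tag{6}
$$

Now let $v,y$ be heavy and let $j=j(v,y)$. If $j\ge2$, the minimality of $j$ gives $\Delta(v,y)\ge\theta_{j-1}/(4\lambda^2)$. As $\theta_1=\gamma$, we always have $\theta_j\le\gamma+8\lambda^2\Delta(v,y)$. It follows that

$$
\ell_i(v,y)\le kG_i(v,y)+k(\Lambda+1)\big(\gamma+8\lambda^2\Delta(v,y)\big). \tag{7}
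$$

For $j\le k$ this uses the definition of the score. For $j=k+1$ it uses $G_i(v,y)=0$ and $\ell_i(v,y)\le1\le\theta_{k+1}$. Inequality (7) also holds when a node is light, because then $\ell_i=G_i=0$.

Combining (5), (6) and (7), we obtain

$$
\hat R(\pi)\le\alpha\Gamma+2k(\Lambda+1)\epsilon+2k\,\hat{\mathrm E}\sum_{t=1}^TG_i(v_{t^-},v_t).
$$

Divide by $\alpha\ge2k(\Lambda+1)$ and substitute $U(o)=\mathrm{net}_i+4\epsilon+G_i(\text{restart})$. This proves the claim with

$$
\omega(\text{restart})=1,\qquad \omega(v,y)=\frac{2k}{\alpha}\,\hat{\mathrm E}\sum_{t=1}^T\mathrm I(v_{t^-}=v,\ v_t=y).
$$

These weights sum to at most $1+L\le2L$. □

*Proof of Theorem 1.* A round contributes at most $1+L\le2L$ to the regret. So the first phase contributes at most $2Ln_0$, and the failure event of Lemma 1 contributes at most $2L\gamma|\mathcal J|=2\epsilon|\mathcal J|$. Condition on an outcome of the first phase for which the conclusion of Lemma 1 holds. Let $\mathcal J'$ be the part of $\mathcal J$ after that phase. We add a subscript $\rho$ to $q$, $g$ and $\hat g$, where $g_\rho$ is computed from $r_\rho$.

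*The estimates.* The array substituted for $\phi$ has at most one nonzero entry, and that entry lies in $[0,N]$. All denominators in (2) are at least $\kappa$, and $(\Lambda+1)\theta_k\le N/\kappa$. The estimated restart score has absolute value at most $\max\{N,L\}+1$. Thus $|\hat g_\rho(e)|\le M$ for all $e$.

If the feedback were drawn from $\hat P$, the substituted array would have conditional mean $\phi$, and $\hat g_\rho$ would be unbiased. Under $P$, Lemma 1 shows that, given the past, $r_\rho$ and the plans, each coordinate of $\hat g_\rho$ has bias at most $2M\xi=2\gamma$.

*The update.* Hoeffding's lemma and $\ln(1-\beta)\ge-2\beta$ give

$$
\ln q_{\rho+1}(e)-\ln q_\rho(e)\ge\eta\big(\hat g_\rho(e)-\langle q_\rho,\hat g_\rho\rangle\big)-\frac{\eta^2M^2}{2}-2\beta .
$$

Every weight lies in $[\beta/|\mathcal E|,1]$. Summing over $\mathcal J'$, we obtain for each $e$

$$
\sum_{\rho\in\mathcal J'}\hat g_\rho(e)\le\sum_{\rho\in\mathcal J'}\langle q_\rho,\hat g_\rho\rangle+K+\gamma|\mathcal J'|.
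$$

Both $r_\rho$ and $q_\rho$ are fixed before the moves of round $\rho$ are drawn, so Lemma 3 applies conditionally on the past. Taking expectations and accounting for the bias on both sides gives

$$
\mathrm E\sum_{\rho\in\mathcal J'}g_\rho(e)\le K+7\gamma|\mathcal J'|\qquad\text{for all }e\in\mathcal E. \tag{8}
$$

*The regret.* Average Lemma 5 over $i$, sum over $\mathcal J'$ and take expectations. The weights $\omega$ are the same in all rounds, so (8) applies. With all policies evaluated under $\hat P$, the regret on $\mathcal J'$ is at most

$$
6\epsilon|\mathcal J'|+2L\big(K+7\gamma|\mathcal J'|\big)=20\epsilon|\mathcal J'|+2LK.
$$

Passing from $\hat P$ to $P$ changes the benchmark and the learner's net reward by at most $(L+1)\xi\le\epsilon$ each per round. Adding the contributions of the first phase and of its failure event proves the regret bound.

Finally, a round involves $N$ moves and at most $(N+1)L/b$ extensions. Each operation updates tables with $k(N+1)V$ entries, and each test of (1) takes $V$ backward inductions. The number of arithmetic operations is therefore polynomial. □

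The term $24\epsilon|\mathcal J|$ can be absorbed in the multiplicative factor whenever the competing policy earns a non-negligible reward.

**Corollary 1.** *For every $r_0\in(0,1]$, CPL can be tuned so that the following holds with $\alpha'=O(\log^5(2LAF/r_0))$. If the expected average reward of $\pi$ on $\mathcal J$ is at least $r_0$, then*

$$
\mathrm{Reg}_{\alpha'}(\mathcal J,\pi)\le\mathrm{poly}(L,A,F,1/r_0),
$$

*regardless of the length of $\mathcal J$.*

*Proof.* We have $\alpha=O(\sqrt{LAF/\epsilon})$. So $\epsilon=r_0^2/(c_0LAF)$, for a large absolute constant $c_0$, satisfies $48\epsilon\alpha\le r_0$. Take $\alpha'=2\alpha$. This lowers the benchmark by at least $r_0|\mathcal J|/(2\alpha)\ge24\epsilon|\mathcal J|$, and Theorem 1 gives the claim. □

## 5 Illustrative Results

We illustrate the limits of learning with two constructed families of instances. Both have zero costs, known deterministic feedback, and one fixed reward function observed without noise. The bounds hold for learners with unlimited computation.

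The first family shows that the factor in Theorem 1 must grow almost logarithmically. It places a hidden-set function in the style of Nemhauser and Wolsey [14] in a recursive construction like that of Halperin and Krauthgamer [11].

**Theorem 2.** *Let $h$ be a sufficiently large integer, $L=(2h^4)^h$ and $A=F=(12h)^h\le L$. For every learner and every $n\le L^{\log_2L}$, there is a monotone submodular reward with values in $[0,1]$ for which some policy earns at least $1/2$, while the learner's expected average reward over $n$ rounds is at most $3/h$. Here $h=\Theta(\log L/\log\log L)$.*

*Proof.* Put $s=2h^4$ and $\tau=1/(2h)$. Identify the slots with the tuples $(i_1,\ldots,i_h)\in[s]^h$ in lexicographic order. Actions and feedbacks are tuples in $[12h]^h$. Coordinate $j$ of the feedback is copied from the previous feedback if $(i_1,\ldots,i_j)$ is the same as in the previous slot. Otherwise it is copied from the action.

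Consider the tree of depth $h$ in which the children of each internal vertex are indexed by $[s]\times[12h]$. A node with slot $(i_1,\ldots,i_h)$ and feedback $(f_1,\ldots,f_h)$ *reaches* the leaf $((i_1,f_1),\ldots,(i_h,f_h))$ and its ancestors. At each vertex, a history reaches at most one child $(i,f)$ for each $i$. Every recursive choice of one child for each $i$ is realized by some sequence of actions.

Declare the root *special*. At each special internal vertex and for each $i$, declare one child $(i,f)$ special, with $f$ uniform and independent of all other choices. For a leaf $z$, let $r_z(S)$ indicate whether $S$ reaches $z$. For an internal vertex $z$, let $p_z$ be $1/s$ times the sum of the functions of its special children, and define $w_z$ likewise from its other children. Set

$$
r_z=1-\chi(p_z)e^{-w_z},\qquad
\chi(p)=\begin{cases}e^{-p},&0\le p\le\tau,\\ e^{-\tau}(1+\tau-p),&\tau<p\le1.\end{cases}
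$$

The reward $r$ is the function at the root.

The function $\chi$ is nonnegative, nonincreasing and convex. If the functions of the children are monotone submodular, then $\chi(p_z)$ and $e^{-w_z}$ are nonnegative, nonincreasing and supermodular, and so is their product. By induction, $r$ is monotone submodular, with values in $[0,1]$ and $r(\emptyset)=0$. Since $1-\chi(p)\ge p-\tau$, the history that reaches all special leaves earns at least $1-h\tau=1/2$.

Let $r^0$ be defined in the same way with no special vertices. On a history, if all child values of $r^0$ at a vertex are at most $x$, then the value of that vertex is at most $1-e^{-x}$. From $1/(1-e^{-x})\ge1/x+1/2$, it follows that $r^0\le2/h$ on all histories.

Moreover, $r=r^0$ on a history unless it reaches more than $\tau s=h^3$ special children of some vertex. A fixed history reaches at most $L$ internal vertices, so this exception has probability at most

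$$
L\binom{s}{h^3}(12h)^{-h^3}\le L(e/6)^{h^3}\le L2^{-h^3}.
$$

Run the learner against $r^0$. Its histories are independent of the special vertices. Except with probability $nL2^{-h^3}$, its run against $r$ with the same random seed is identical. This probability is at most $1/h$ for large $h$, because $\log(nL)=O(h^2\log^2h)$. The expected average reward is thus at most $3/h$ for a random choice of the special vertices, and hence for some fixed choice. □

The second family shows that the stop action is needed. Its reward is of the kind in Example 1: the last material lifts every student to a basic level and hides the effect of the earlier ones.

**Theorem 3.** *Suppose the learner must select exactly $L\ge2$ actions in each round, and let $z=\lceil\log_2(nL)\rceil\le L$. There is an instance with $A=L$, $F=1$ and diminishing returns in which a fixed sequence of $L$ actions earns at least $1-1/L$, while the learner's expected average reward over $n$ rounds is at most $(z+1)/L$.*

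*Proof.* Draw actions $a_1^*,\ldots,a_{L-1}^*$ uniformly and independently. Let $x(S)$ count the slots $t<L$ in which $S$ contains the node with action $a_t^*$. Put $r(S)=x(S)/L$ if $S$ has no node in slot $L$, and $r(S)=\max\{x(S),z\}/L$ otherwise.

This function is monotone. When appended in order, a node before slot $L$ has a constant gain. A node in slot $L$ has gain $\max\{0,z-x(S)\}/L$ if it is the first such node, and gain $0$ otherwise. So (ii) holds.

A fixed sequence of $L$ actions earns exactly $z/L$ unless it matches more than $z$ hidden actions. That event has probability at most

$$
\binom{L-1}{z+1}L^{-(z+1)}\le\frac1{(z+1)!}\le2^{-z}.
$$

As in Theorem 2, compare with the learner's run against the constant reward $z/L$. The two runs differ with probability at most $n2^{-z}\le1/L$, which gives the bound for some choice of hidden actions. The hidden sequence, followed by any action, earns at least $1-1/L$. □

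Table 1 combines these bounds with Corollary 1.

| Learner | Best achievable factor |
|---|---|
| May stop at any slot | Between $\Omega(\log L/\log\log L)$ and $O(\log^5L)$ |
| Must use all $L$ slots | $\Omega(L/\log L)$ |

Table 1: Worst-case factors when $A$, $F$ and the number of rounds are polynomial in $L$, and the optimal average reward is at least inverse polynomial.

## 6 Conclusion

We showed that an S-MAB with Markov feedback and diminishing returns can be learned efficiently to within a polylogarithmic factor of any history-dependent policy. This holds when the reward is order-dependent, changes adversarially, and is observed once per round. The factor is optimal up to the power of the logarithm, and without early stopping it becomes nearly linear.

The result is asymptotic, and the constants and the degree of the polynomial are large. Two questions remain open: the correct power of the logarithm, and whether the dependence of $\alpha$ on $\log(1/\epsilon)$ can be removed.

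## References

[1] S. Alaei, A. Makhdoumi, and A. Malekian. Maximizing sequence-submodular functions and its application to online advertising. *Management Science*, 2021.

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[3] R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 2002.

[4] S. Bubeck, M. B. Cohen, J. R. Lee, and Y. T. Lee. Metrical task systems on trees via mirror descent and unfair gluing. In *SODA*, 2019.

[5] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[6] C. Coester and J. R. Lee. Pure entropic regularization for metrical task systems. In *COLT*, 2019.

[7] A. Cohen, H. Kaplan, T. Koren, and Y. Mansour. Online Markov decision processes with aggregate bandit feedback. In *COLT*, 2021.

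[8] V. Gabillon, B. Kveton, Z. Wen, B. Eriksson, and S. Muthukrishnan. Adaptive submodular maximization in bandit setting. In *NIPS*, 2013.

[9] G. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. In *ICML*, 2008.

[10] *Group Steiner tree and directed submodular orienteering.* Preprint, arXiv:2612.31745, 2026.

[11] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[12] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[13] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[14] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

[15] M. Prajapat, M. Mutný, M. Zeilinger, and A. Krause. Submodular reinforcement learning. In *ICLR*, 2024.

[16] L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.

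[17] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[18] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[19] M. Streeter, D. Golovin, and A. Krause. Online learning of assignments. In *NIPS*, 2009.

[20] C. Tekin and M. van der Schaar. Sequential multi-armed bandits. Manuscript.

[21] C. Tekin and M. van der Schaar. Episodic multi-armed bandits. arXiv:1508.00641.

[22] R. Udwani. Submodular order functions and assortment optimization. arXiv:2107.02743, 2021.

[23] B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. In *NeurIPS*, 2024.
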